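# On the Limits of Local Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Local swap regret compares each action a learner plays with its neighbors in a directed locality graph. Bowling and Zinkevich showed that it can be made sublinear whenever the out-degree is bounded, but their guarantee can require exponentially many rounds. We determine which graphs allow a polynomial rate when an adaptive adversary chooses arbitrary bounded utilities and regret is measured on the actions actually played. On every finite or countable directed graph of bounded out-degree, regret $O(T^{1-\alpha})$ is achievable for some $\alpha>0$ if and only if the smallest ball of radius $r$ has size at most polynomial in $r$. The constants in the lower bound depend on neither the degree nor the number of actions. For graphs with symmetric edges, maximum degree $D$ and no isolated vertex, we also determine the minimax regret at every horizon, up to a factor $O(\sqrt{\ln(D+1)})$.

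## 1 Introduction

Offline local search is cheap on any neighborhood graph of small degree. If utilities lie in $[0,1]$, at most $1/\epsilon$ improving moves lead to a hypothesis that no neighbor beats by more than $\epsilon$. Bowling and Zinkevich (2012) introduced local swap regret as an online counterpart of this guarantee, and proved that its average can be driven to zero even on infinite graphs. Their bound, however, pays for the entire ball of radius about $1/\epsilon$ around a starting hypothesis, and this ball is usually exponentially large. To obtain practical bounds they moved to the weaker notion of local external regret.

This leaves a basic question: on which graphs can local swap regret itself be minimized quickly? A single hard graph would not answer it, since the designer chooses the graph. One could hope that product structure, one-way edges or carefully placed shortcuts let a learner avoid paying for a whole ball.

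We show that, against an adaptive adversary with arbitrary bounded utilities, small balls are the only source of a polynomial rate. This holds on every directed graph of bounded out-degree, with no assumption on connectivity or in-degree. The bounds are uniform, so they also apply to hypothesis classes with a size parameter $n$. Regret $\mathrm{poly}(n)\,T^{1-\alpha}$ is possible for some fixed $\alpha>0$ exactly when, for every $r$, some ball of radius $r$ has $\mathrm{poly}(n,r)$ vertices. For symmetric graphs we obtain the minimax rate itself.

## 2 Background

Let $G=(V,E)$ be a directed graph on a finite or countable set of actions, with out-degree at most $D$. Loops create no regret, so we assume there are none.

**Requirement 1.** In round $t$ the learner chooses $a^t\in V$ and the adversary simultaneously chooses $u^t:V\to[0,1]$. Each may use private randomness and all earlier actions and utility functions.

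Following Bowling and Zinkevich, define

$$
R^T_{a,b}=\sum_{t=1}^T 1(a^t=a)\big(u^t(b)-u^t(a)\big),\qquad
\rho_a=\max_{b:(a,b)\in E}\big(R^T_{a,b}\big)^+,\qquad
R^T_{\mathrm{localswap}}=\sum_{a\in V}\rho_a,
$$

where $x^+=\max(x,0)$, and $\rho_a=0$ if $a$ has no outgoing edge. The minimax regret is

$$
\mathcal R_T(G)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\big[R^T_{\mathrm{localswap}}\big].
$$

All of our results concern this quantity.

### 2.1 Earlier Bounds

Bowling and Zinkevich bound the expected average regret by $1/(L+1)+\sqrt{D|E_L|/T}$, where $E_L$ contains the edges leaving vertices within distance $L$ of a root. They prove no lower bound for local regret.

The closest lower bounds concern global swap regret, which is the case of a complete graph. With $N$ actions, the order $\sqrt{TN\ln N}$ is optimal in our model for large $T$ (Blum and Mansour, 2007; Ito, 2020). Dagan et al. (2024) and Peng and Rubinstein (2024) show that, when actions are plentiful, the number of rounds must be exponential in a power of $1/\epsilon$. Their bounds hold even for oblivious adversaries and for regret measured on mixed strategies. Daskalakis et al. (2024) transfer such a bound to extensive-form games.

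These results do not apply to a prescribed locality graph, which may lack the swaps they use. We do borrow two of their devices. Withdrawing an action after a quota of plays comes from Blum and Mansour. Letting utility rise along the branches of a tree comes from Dagan et al. and Peng and Rubinstein. Those two papers also confront our main obstacle, which is that a learner can undo old regret. The same obstacle appears in lower bounds for calibration (Qiao and Valiant, 2021).

## 3 The Growth of a Locality Graph

**Definition 1.** Let $B(v,r)$ be the set of vertices reachable from $v$ by a directed path with at most $r$ edges. The *growth function* of $G$ is

$$
\mathrm{vol}(r)=\min_{v\in V}|B(v,r)|.
$$

We take a minimum because the learner decides where to play.

The following upper bound is a mild sharpening of Bowling and Zinkevich's, and its ingredients are known. It uses one learner per action (Blum and Mansour, 2007) and replaces a fixed point by an average of iterates (Zhang et al., 2024).

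**Proposition 1.** *For every $G$ and every integer $r\ge0$,*

$$
\mathcal R_T(G)\le \frac{T}{r+1}+2\sqrt{T\min\big\{\mathrm{vol}(r)\ln(D+1),\ \mathrm{vol}(r+1)\ln \mathrm{vol}(r+1)\big\}}.
$$

*Proof.* Exponential weights on $k$ experts, with a decreasing learning rate, has regret at most $2\sqrt{s\ln k}$ after any number $s$ of rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). Give each vertex $a$ a copy whose experts are $a$ and its out-neighbors, and update that copy only when $a$ is played. The current weights form a stochastic matrix $W_t$. Fix a root $o$, and choose $a^t$ by running $W_t$ from $o$ for a uniformly random number of steps in $\{0,\dots,r\}$.

Given the past and $u^t$, the mean of $(W_tu^t-u^t)(a^t)$ telescopes to

$$
\frac{(W_t^{r+1}u^t)(o)-u^t(o)}{r+1}\le\frac1{r+1}.
$$

If $a$ has $k_a$ experts and is played $n_a$ times, then

$$
\rho_a\le\sum_{t:a^t=a}(W_tu^t-u^t)(a)+2\sqrt{n_a\ln k_a}.
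$$

Only vertices of $B(o,r)$ are played, and these have $k_a\le\min\{D+1,|B(o,r+1)|\}$. Sum over $a$, apply Cauchy–Schwarz, and choose $o$ to minimize the relevant ball. ∎

## 4 A Dichotomy for Directed Graphs

Our main result is a converse that holds on every graph.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every directed graph $G$ as in Section 2 and all integers $r\ge1$ and $T\ge2$ with $\mathrm{vol}(r)\ge T^3$,*

$$
\mathcal R_T(G)\ \ge\ \frac{c\,T}{r^7\ln^4T}-1.
$$

**Corollary 3.** *A polynomial rate is achievable on $G$ if and only if its growth function is polynomially bounded. More precisely, let $A\ge1$, $d>0$ and $0<\alpha\le1$.*

1. *If $\mathrm{vol}(r)\le Ar^d$ for all $r\ge1$, and $\alpha<1/(d+2)$, then $\mathcal R_T(G)\le C_{d,\alpha}AT^{1-\alpha}$ for all $T$.*
2. *If $\mathcal R_T(G)\le AT^{1-\alpha}$ for all $T$, then $\mathrm{vol}(r)\le(C_\alpha Ar^7)^{6/\alpha}$ for all $r\ge1$.*

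*The constants depend only on their subscripts.*

*Proof.* For the first part, use the second form of Proposition 1 with $r+1=\lceil T^{1/(d+2)}\rceil$.

For the second part, put $T=\lfloor\mathrm{vol}(r)^{1/3}\rfloor$, so that $\mathrm{vol}(r)\le8T^3$. We may assume $T\ge2$. Theorem 2 gives $cT^\alpha\le2Ar^7\ln^4T$. Since $\ln^4T=O_\alpha(T^{\alpha/2})$, we get $T^{\alpha/2}=O_\alpha(Ar^7)$. ∎

The theorem also covers faster growth. On any fixed directed graph of bounded out-degree with $\mathrm{vol}(r)\ge\lambda^r$ for some $\lambda>1$, the minimax regret lies between $\Omega(T/\ln^{11}T)$ and $O(T/\ln T)$.

Appendix A proves Theorem 2. To see the difficulty, suppose the adversary makes utility increase toward the nearest unplayed action. Every previously played action then has a better neighbor. But that neighbor changes as the learner explores, and regret is measured against one fixed neighbor per action. Gains from different periods can cancel.

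Our adversary therefore gives each action just two deviations, both fixed when the action is first played. The first follows a family of short paths that spread out from certain *hubs*. The second is a fallback edge leading toward a hub. Hubs are created during play, in such a way that new paths never pass through old actions. Utility initially rises along the first deviation. At some point the action may *retire*, and from then on utility rises along its fallback edge.

Regret can still cancel at a retired action. To pay for this, we give each action a budget of plays equal to the number of paths through it, and retire it no later than when the budget is spent. Because the paths are short, the total budget of the retired region is at most $O(r^2\ln T)$ times that of its frontier, plus a constant. At the frontier, the regret has not been cancelled. Lemma 8 makes this precise, and also shows that hubs never retire.

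## 5 Exploiting Symmetric Edges

Call $G$ *symmetric* if $(a,b)\in E$ implies $(b,a)\in E$. On such graphs the growth function gives the rate itself. Define

$$
\Lambda_T(G)=\inf_{r\ge0}\Big(\frac T{r+1}+\sqrt{T\,\mathrm{vol}(r)}\Big).
$$

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every symmetric graph $G$ with maximum degree $D$ and no isolated vertex, and every $T\ge1$,*

$$
c\,\Lambda_T(G)\ \le\ \mathcal R_T(G)\ \le\ 2\sqrt{\ln(D+1)}\ \Lambda_T(G).
$$

Isolated vertices are excluded because playing one gives no regret.

The proof is in Appendix B. It partitions the graph into shallow trees and makes utility rise toward their leaves. When a subtree has been used up, its slopes are reversed. Equal slopes would let the learner cancel its earlier regret exactly, so the reversed slopes are chosen at random. With constant probability, one fixed mixture of a vertex's parent and child beats that vertex both before and after the reversal.

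**Example 1 (Lattices and groups).** On $\mathbb Z^d$ the minimax regret is $\Theta_d(T^{(d+1)/(d+2)})$. On a path with $N\ge2$ vertices it is $\Theta(\min\{T^{2/3},\sqrt{NT}\})$. On any fixed symmetric graph of bounded degree and exponential growth it is $\Theta(T/\ln T)$. A finitely generated group has polynomial growth exactly when it has a nilpotent subgroup of finite index (Gromov, 1981). These are therefore exactly the groups whose Cayley graphs allow a polynomial rate.

For the next two examples, let $T_G(\epsilon)$ be the least $T$ with $\mathcal R_T(G)\le\epsilon T$. Under the hypotheses of Theorem 4, and for $\epsilon$ below an absolute constant $\epsilon_0$, Lemma 10 and Proposition 1 give

$$
c\,\epsilon^{-2}\,\mathrm{vol}(\lfloor c/\epsilon\rfloor)\ \le\ T_G(\epsilon)\ \le\ \big\lceil16\,\epsilon^{-2}\,\mathrm{vol}(\lfloor2/\epsilon\rfloor)\ln(D+1)\big\rceil. \tag{1}
$$

The upper bound does not need symmetry. Both examples use graphs from Bowling and Zinkevich, with arbitrary utilities.

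**Example 2 (The hypercube).** On $\{0,1\}^n$ we have $\mathrm{vol}(r)=\sum_{j\le r}\binom nj$. Hence $T_G(\epsilon)=n^{\Theta(1/\epsilon)}$ for $n^{-1/2}\le\epsilon\le\epsilon_0$, and $T_G(1/n)=2^{\Theta(n)}$. The product structure that makes local external regret easy on this graph gives no such benefit for local swap regret.

**Example 3 (Decision trees).** The vertices are decision trees on $n$ variables, and an edge replaces a subtree by a leaf or a stump. The edges that relabel a leaf, split a leaf or undo a split form a symmetric spanning subgraph. Deleting edges cannot increase regret, so lower bounds for this subgraph apply to the full graph.

In the subgraph, $\mathrm{vol}(r)\ge(n/4)^r$ for $1\le r\le n/4$. Indeed, if a tree has a leaf of depth at most $n/2$, we can make $r$ nested splits there, with at least $n/4$ choices each. Otherwise the tree has at least $2^{n/2}$ leaves, and we can relabel any $r$ of them.

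In the full graph, a tree within $r$ steps of a single leaf has at most $2r+1$ nodes and $O(nr)$ outgoing edges. Thus $\mathrm{vol}(r)\le n^{O(r)}$ for $r\le2n$. By (1), $T_G(\epsilon)=n^{\Theta(1/\epsilon)}$ for $1/n\le\epsilon\le\epsilon_0$.

### 5.1 One-Way Edges

Corollary 3 holds with or without symmetry, but the formula of Theorem 4 can fail for directed graphs by a polynomial factor.

**Proposition 5.** *For each $k\ge2$ there is a strongly connected directed graph with $\Lambda_T(G)\ge k^3/2$ and $\mathcal R_T(G)=O(k^{5/2})$ at $T=k^4$.*

*Proof.* Take a path $1\to2\to\dots\to k$ and $k^2$ further vertices $z$, each with edges $k\to z\to1$. If $r\le k$, then $T/(r+1)\ge k^3/2$. If $r>k$, then $\mathrm{vol}(r)\ge k^2$. This proves the bound on $\Lambda_T$.

Set $\eta_a=k^{-3/2}$ on the path and $\eta_a=k^{-1/2}$ elsewhere. Using the current regrets, let

$$
Z_a=1+\sum_{b:(a,b)\in E}e^{\eta_aR_{a,b}},\qquad W(a,b)=e^{\eta_aR_{a,b}}/Z_a,\qquad W(a,a)=1/Z_a.
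$$

The learner samples from a stationary distribution of $W$. The potential $\sum_a\eta_a^{-1}\ln Z_a$ bounds the regret and starts at $O(k^{5/2})$. Since $e^x-1\le x+x^2$ for $|x|\le1$, playing $a$ increases it by at most

$$
\sum_{b:(a,b)\in E}W(a,b)\big(u^t(b)-u^t(a)+\eta_a\big).
$$

The utility terms cancel in expectation by stationarity. The total stationary flow out of the vertices $z$ equals the flow out of each of the $k$ path vertices, so it is at most $1/k$. The expected increase per round is therefore at most $2k^{-3/2}$. ∎

## 6 Conclusion

Against an adaptive adversary with arbitrary bounded utilities, local swap regret has a polynomial rate exactly on the graphs of polynomial growth. Whenever such a rate is possible, Bowling and Zinkevich's strategy of staying in one ball achieves one, given a suitable root and radius.

Several questions remain. We have no reason to think that the exponents in Theorem 2 are optimal, and Proposition 5 shows that $\Lambda_T$ is not the exact rate for directed graphs. What quantity replaces it? Does the dichotomy hold for oblivious adversaries, or for regret measured on mixed strategies? Which restricted utility classes, such as single clauses or classification losses, allow polynomial rates on graphs of exponential growth?

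## Appendix A: Proof for Directed Graphs

Fix $r\ge1$ and $T\ge2$ with $\mathrm{vol}(r)\ge T^3$, and set

$$
\tau=\lceil96r^2\ln T\rceil,\qquad \delta=\frac1{4\tau},\qquad K=\lceil2048\,\delta^{-2}\ln T\rceil,\qquad m=7\tau KT.
$$

Then $r\tau K=O(r^7\ln^4T)$. It suffices to construct an adversary against which every learner's expected regret $\bar R$ satisfies

$$
T=O\big(r\tau K(\bar R+1)\big). \tag{2}
$$

This is immediate if $T<35r\tau K$. We assume otherwise, which gives $5rmT\le T^3$.

### A.1 Hubs and Paths

The adversary maintains a finite set $F\subseteq V$ and a finite family $\Gamma$ of simple directed paths. Both start empty and only grow. The paths have distinct last vertices, which form a set $Z$.

Call a vertex $w$ *rich* if there are $m$ simple paths from $w$ such that:

- each has between $1$ and $r$ edges;
- none contains a vertex of $F\setminus\{w\}$;
- their last vertices are distinct and lie outside $Z$.

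After a round in which the learner plays a vertex $v\notin F$, the adversary makes the following update. Richness is evaluated before the update, and ties are broken by a fixed rule.

1. Choose a shortest path $v=v_k,v_{k-1},\dots,v_0$ from $v$ to the set of rich vertices.
2. Walk along this path, stopping just before the first vertex already in $F$, if there is one.
3. Add each visited $v_i$ to $F$, with *height* $h(v_i)=i$. If $i\ge1$, give it the *fallback* $f(v_i)=v_{i-1}$.
4. If $v_0$ is visited, call it a *hub*, and add to $\Gamma$ the $m$ paths that witness its richness.

**Lemma 6.** *Throughout the $T$ rounds:*

*(a) the update is well defined, and all heights are at most $r$;*

*(b) every $y\in F$ other than a hub has $f(y)\in F$ and $h(f(y))\le h(y)-1$;*

*(c) after the round in which $y$ joins $F$, no path through $y$ is added.*

*Proof.* An update adds at most $r+1$ vertices to $F$ and at most $m$ to $Z$. Before any update, therefore, $|F|+1\le2rT$ and $|Z|\le mT$. The number of vertices of $B(v,r)$ outside $Z\cup F\cup\{v\}$ is at least

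$$
5rmT-mT-2rT\ge2rmT.
$$

For each of them, take a shortest path from $v$ and record its last vertex in $F\cup\{v\}$. Some $w$ is recorded at least $m$ times. The corresponding path suffixes show that $w$ is rich. Since $w\in B(v,r)$, this proves (a).

A height is the distance to the rich set at the time the height is assigned. The rich set only shrinks. So if $v_{i-1}$ was already in $F$, its height is at most its current distance to the rich set, which is $i-1$. This proves (b).

Finally, a new hub was outside $F$ before the update, so its paths avoid the old set $F$ entirely. This proves (c). ∎

Let $\mu(y)$ be the number of paths in $\Gamma$ that contain $y$, and write $\mu(U)=\sum_{y\in U}\mu(y)$. Let $P(y,z)$ be the fraction of these paths that use the edge $(y,z)$, with $P(y,\cdot)=0$ if $\mu(y)=0$. The matrix $P$ is substochastic. At most one path ends at each vertex, so counting paths gives

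$$
\sum_y\mu(y)P(y,z)\le\mu(z),\qquad
1-(P\mathbf 1)(y)\le\frac1{\mu(y)}\ \text{ if }\mu(y)>0,\qquad
\mu(V)\le(r+1)mT\le T^3. \tag{3}
$$

By Lemma 6(c), $\mu(y)$ and $P(y,\cdot)$ do not change after the round in which $y$ is first played.

A walk driven by $P$ may switch paths at every step, so it can last longer than $r$ steps. The next lemma shows that it still ends quickly. The method is the path argument of Diaconis and Stroock (1991), with laziness used to handle nonreversibility as in Fill (1991). Let $\hat P=(I+P)/2$.

**Lemma 7.** *At all times, $\sum_y\mu(y)(\hat P^\tau\mathbf 1)(y)\le1$.*

*Proof.* Work on the support of $\mu$, with the inner product weighted by $\mu$. For a function $\psi$ and a path $\gamma=(x_0,\dots,x_k)\in\Gamma$, put

$$
\mathcal E_\gamma=\psi(x_0)^2+\sum_{i<k}\big(\psi(x_{i+1})-\psi(x_i)\big)^2+\psi(x_k)^2.
$$

Expanding the squares gives $\langle\psi,\psi-P\psi\rangle=\frac12\sum_\gamma\mathcal E_\gamma$. By Cauchy–Schwarz, $\psi(x_i)^2\le(r+1)\mathcal E_\gamma$ for each $i$. Hence $\|\psi\|^2\le(r+1)^2\sum_\gamma\mathcal E_\gamma$, and so

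$$
\langle\psi,P\psi\rangle\le\Big(1-\frac1{8r^2}\Big)\|\psi\|^2.
$$

Cauchy–Schwarz and (3) also give $\|P\psi\|\le\|\psi\|$. It follows that

$$
\|\hat P\psi\|^2\le\tfrac12\big(\|\psi\|^2+\langle\psi,P\psi\rangle\big)\le\Big(1-\frac1{16r^2}\Big)\|\psi\|^2.
$$

Therefore $\langle\mathbf 1,\hat P^\tau\mathbf 1\rangle\le\mu(V)e^{-\tau/(32r^2)}\le1$. ∎

### A.2 The Utilities

A vertex is *seen* once it has been played. A seen vertex $y$ is *light* if $\mu(y)\le K$, and *heavy* otherwise. It is *closed* if it is light or has been played at least $\mu(y)$ times. The other seen vertices are *open*.

For $y\in F$, define the floor

$$
\phi(y)=\frac12\Big(1-\frac{h(y)}r\Big)\in\Big[0,\frac12\Big].
$$

Before each round, and after the last, let $g$ be the greatest solution in $[0,1]^V$ of

$$
g(y)=\begin{cases}
1&\text{if $y$ is unseen},\\
\max\{\phi(y),\ (Pg)(y)-\delta\}&\text{if $y$ is open},\\
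\phi(y)&\text{if $y$ is closed}.
\end{cases}
$$

The right side is a continuous monotone map of $[0,1]^V$ to itself, so iterating it from $\mathbf 1$ converges to this solution. The map can only decrease from one round to the next, because seen vertices keep their rows of $P$ and closed vertices stay closed. Thus $g$ is pointwise nonincreasing in time.

The adversary's strategy uses $g$ as it stands at the start of the round. It sets $u^t(y)=(1+g(y))/4$ at each seen vertex, and gives each unseen vertex an independent uniform value in $\{0,1\}$. At every vertex, the mean utility is $(1+g(y))/4$.

We classify a seen vertex $y$ in two further ways:

- It is *active* if $g(y)>\phi(y)$, and *retired* if $g(y)=\phi(y)$.
- It is *backed* if $(Pg)(y)-\delta>\phi(y)$.

An active vertex is open and backed. Since $g$ never increases, retirement is permanent, and a backed vertex has been backed ever since it became seen.

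Let $Q$ be the set of retired vertices. Let $S$ be the set of closed vertices that are light or backed. This is the frontier referred to in Section 4.

**Lemma 8.** *At all times, $\mu(Q)\le4+2\tau\mu(S)$. No hub ever retires.*

*Proof.* Let $w=1-g$. We claim that

$$
w\le Pw+2\delta+\mathbf 1_S.
$$

This holds at unseen vertices, where $w=0$, and on $S$, where $w\le1$. Any other vertex $y$ is heavy, and is either open or not backed. In both cases $g(y)\ge(Pg)(y)-\delta$. By (3), $w(y)\le(Pw)(y)+\delta+1/K$, and $1/K\le\delta$. This proves the claim.

It follows that $w\le\hat Pw+\delta+\frac12\mathbf 1_S$. Iterating $\tau$ times and using $\delta\tau=1/4$ gives

$$
w\le\hat P^\tau\mathbf 1+\frac14+\frac12\sum_{j<\tau}\hat P^j\mathbf 1_S.
$$

Since $w\ge1/2$ on $Q$,

$$
\frac14\mathbf 1_Q\le\hat P^\tau\mathbf 1+\frac12\sum_{j<\tau}\hat P^j\mathbf 1_S.
$$

Sum against $\mu$. Lemma 7 and the first inequality in (3) give $\mu(Q)/4\le1+\tau\mu(S)/2$.

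For $y\in S$, the mass $\mu(y)$ is at most $K$ times the number of plays of $y$. Hence $\mu(S)\le KT$, and $\mu(Q)\le4+2\tau KT<m$. A hub has mass at least $m$, so it cannot belong to $Q$. ∎

### A.3 Accounting for Regret

For seen vertices, define

$$
X_y=\sum_zP(y,z)R^T_{y,z}\quad\text{if $y$ is heavy},\qquad
Y_y=R^T_{y,f(y)}\quad\text{if $y$ is not a hub}.
$$

Both $X_y^+$ and $Y_y^+$ are at most $\rho_y$. Each play of $y$ adds an increment in $[-1,1]$ to each of these sums.

Below, the *mean* of an increment is conditional on the past and on the current action. The update of Section A.1 depends only on the actions. So this conditioning determines $f(y)$, $\mu(y)$ and $P(y,\cdot)$, even at the first play of $y$.

**Lemma 9.** *The increments have the following properties.*

*(a) An increment of $Y_y$ has mean at least $-1/4$. If $y$ is retired, the mean is at least $1/(8r)$.*

*(b) The first increment of $X_y$ has mean in $[-1/4,0]$. A later increment has mean at least $\delta/4$ if $y$ is backed, and mean in $[\delta/4,\delta/2]$ if $y$ is active.*

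*(c) The positive part of the first increment has mean at least $1/8$ for $Y_y$, and at least $1/16$ for $X_y$.*

*Proof.* The mean in (a) is $(g(f(y))-g(y))/4$. If $y$ is retired, Lemma 6(b) gives

$$
g(f(y))\ge\phi(f(y))\ge\phi(y)+\frac1{2r}=g(y)+\frac1{2r}.
$$

The mean in (b) is

$$
\frac14\sum_zP(y,z)\big(g(z)-g(y)\big)=\frac14\Big((Pg)(y)-g(y)+\big(1-(P\mathbf 1)(y)\big)g(y)\Big).
$$

At the first play $g(y)=1$, so the left side lies in $[-1/4,0]$. Later, $(Pg)(y)-g(y)$ is at least $\delta$ if $y$ is backed, and equals $\delta$ if $y$ is active. The remaining term in the parentheses lies in $[0,1/K]\subseteq[0,\delta]$.

For (c), the first play has $u^t(y)=0$ with probability $1/2$, independently of the other utilities. Each of those is nonnegative and has mean at least $1/4$. For heavy $y$ we also have $(P\mathbf 1)(y)\ge1/2$. ∎

**Proof of Theorem 2.** Fix a learner, and let $\bar R$ be its expected regret against this adversary. From now on, $Q$ and $S$ denote the sets after the last round. Write $T=T_0+T_1+T_2$, where:

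- $T_0$ counts first plays of light vertices;
- $T_1$ counts first plays of heavy vertices, together with plays of active vertices;
- $T_2$ counts plays of retired vertices.

*Step 1: light vertices.* A light vertex is not a hub, and it is retired after its first play. Consider the running value of $\sum_{y\text{ light}}Y_y^+$. By Lemma 9(c), it gains at least $1/8$ in conditional mean at every play counted by $T_0$. By Lemma 9(a) and Jensen's inequality, it does not decrease in conditional mean at any other play. Hence

$$
\mathbb E\,T_0\le8\bar R. \tag{4}
$$

*Step 2: concentration.* Fix $i,k\le T$, and let $y$ be the $i$th distinct heavy vertex played, if there is one. Sum the centered increments of $X_y$ over its first $k$ plays, or over all its plays if there are fewer. This is a martingale sum with at most $k$ predictably selected terms, each conditionally confined to an interval of length $2$. By the Azuma–Hoeffding inequality, its absolute value exceeds $\frac\delta{16}\max(k,K)$ with probability at most

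$$
2e^{-\delta^2K/512}\le2T^{-4}.
$$

Let $\mathcal G$ be the event that this happens for no pair $(i,k)$. Then $\Pr(\mathcal G^c)\le2T^{-2}\le1/T$.

*Step 3: the mass of the retired vertices.* A heavy vertex $y\in S$ was played $k\ge\mu(y)>K$ times, and was backed at every play after the first. On $\mathcal G$, Lemma 9(b) and $\delta K\ge8$ give

$$
\rho_y\ge X_y\ge\frac\delta4(k-1)-\frac14-\frac\delta{16}k\ge\frac\delta8k\ge\frac\delta8\mu(y).
$$

The heavy vertices of $S$ always have total mass at most $T$, and the light ones have total mass at most $KT_0$. Using (4),

$$
\mathbb E\,\mu(S)\le8K\bar R+\frac{8\bar R}\delta+1\le16K(\bar R+1).
$$

Lemma 8 now gives

$$
\mathbb E\,\mu(Q)\le36\,\tau K(\bar R+1). \tag{5}
$$

*Step 4: plays before retirement.* For heavy $y$, let $\tilde X_y$ be the part of $X_y$ that comes from plays counted by $T_1$. These plays form an initial segment of the plays of $y$, and there are at most $\mu(y)$ of them. Let $H$ be the number of heavy vertices played, and let $\Sigma=\sum_{y\text{ heavy}}\tilde X_y^+$.

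The argument of Step 1, now with Lemma 9(b) and (c), gives $\mathbb E\,\Sigma\ge\mathbb E\,H/16$. Lemma 9(b) also gives

$$
\mathbb E\,\Sigma\ge\mathbb E\sum_{y\text{ heavy}}\tilde X_y\ge\frac\delta4\,\mathbb E\,T_1-\frac12\,\mathbb E\,H.
$$

Together these imply $\mathbb E\,T_1\le36\,\mathbb E\,\Sigma/\delta$.

We next bound $\Sigma$ from above. If $y$ is active at the end, then $\tilde X_y^+=X_y^+\le\rho_y$. If $y$ is retired at the end, then on $\mathcal G$,

$$
\tilde X_y\le\frac\delta2\mu(y)+\frac\delta{16}\mu(y)\le\delta\mu(y).
$$

Since $\Sigma\le T$ always, $\mathbb E\,\Sigma\le\bar R+\delta\,\mathbb E\,\mu(Q)+1$. By (5),

$$
\mathbb E\,T_1\le\frac{36}\delta(\bar R+1)+36\,\mathbb E\,\mu(Q)=O\big(\tau K(\bar R+1)\big). \tag{6}
$$

*Step 5: plays after retirement.* By Lemma 8, every retired vertex has a fallback. Summing Lemma 9(a) over all plays of vertices other than hubs gives

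$$
\bar R\ge\mathbb E\sum_yY_y\ge\frac{\mathbb E\,T_2}{8r}-\frac{\mathbb E(T_0+T_1)}4.
$$

Thus $T\le8r\bar R+3r\,\mathbb E(T_0+T_1)$. Substituting (4) and (6) proves (2). ∎

## Appendix B: Proof for Symmetric Graphs

**Lemma 10.** *Let $G$ be symmetric with no isolated vertex, and let $r\ge1$ be an integer. If $T\le r^2\,\mathrm{vol}(r)$, then $\mathcal R_T(G)\ge T/(102000\,r)$.*

*Proof.* Choose a maximal set of *centers* with pairwise distances greater than $2r$. Let $\ell(v)\le2r$ be the distance from $v$ to this set. Give every other vertex $v$ a parent $p(v)$, chosen among its neighbors with $\ell(p(v))=\ell(v)-1$.

This partitions $V$ into finite rooted trees. The tree of a center $o$ contains $B(o,r)$, because every other center is more than $r$ away from each vertex of that ball. So every tree has at least $\mathrm{vol}(r)\ge2$ vertices.

*The adversary.* A vertex is *waiting* while it has a child that is not retired. It then becomes *exposed*, and it *retires* after $r^2$ plays in the exposed state. Leaves start exposed. Retiring a center takes at least $r^2\,\mathrm{vol}(r)\ge T$ plays, so no center is retired at the start of any round.

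Draw independent uniform bits $\zeta_v$ before play. For a retired vertex $v$, define its current slope by

$$
\xi_v=\begin{cases}
3&\text{if $\zeta_v=1$, and either $p(v)$ is waiting or $\zeta_{p(v)}=0$},\\
1&\text{otherwise}.
\end{cases}
$$

Let $g(v)=\ell(v)$ if $v$ is not retired, and $g(v)=g(p(v))-\xi_v$ if it is. Then $|g|\le6r$. With $\delta=1/(2000r)$ and independent uniform signs $\sigma^t$, the adversary plays

$$
u^t(v)=\frac12+\delta g(v)+\frac14\sigma^t(-1)^{\ell(v)}\in[0,1].
$$

*Regret at one vertex.* Fix $a$. Let $n_1,n_2,n_3$ count its plays while waiting, exposed and retired. Write $N_i=\mathbb E\,n_i$, $N=N_1+N_2+N_3$ and $\beta=\mathbb E\,\rho_a/\delta$. For every tree neighbor $b$ of $a$,

$$
R^T_{a,b}=M+\delta\sum_{t:a^t=a}\big(g^t(b)-g^t(a)\big),\qquad
M=-\frac12(-1)^{\ell(a)}\sum_{t:a^t=a}\sigma^t.
$$

The term $M$ is the same for all these neighbors. It has mean zero, even conditionally on all the bits $\zeta_v$.

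If $a$ has children, let $b^*$ be one that is not retired at any time when $a$ is waiting. The last child to retire will do, as will a child that never retires. The differences in $g$ are:

| State of $a$ | Toward $p(a)$ | Toward $b^*$ |
|---|---|---|
| waiting | $-1$ | $+1$ |
| exposed | $-1$ | $-\xi_{b^*}$ |
| retired | $+\xi_a$ | $-\xi_{b^*}$ |

We derive one inequality for each state.

*Retired plays.* The parent edge gives

$$
\beta\ge N_3-N_1-N_2. \tag{7}
$$

This also holds for a center, since then $N_3=0$.

*Waiting plays.* Suppose $a$ has children. Let $\chi$ be the indicator of the event that $\zeta_a=1$ and $\zeta_{p(a)}=0$. For a center, use an extra independent bit in place of $\zeta_{p(a)}$. Neither bit affects any utility while $a$ is waiting, so $\chi$ is independent of $n_1$.

When $\chi=1$, the table has $\xi_{b^*}=1$ and $\xi_a=3$ throughout. The differences then sum to $n_1-n_2-n_3$ toward $b^*$, and to $3n_3-n_1-n_2$ toward the parent. Their average with weights $2/3$ and $1/3$ is at least $n_1/3-n_2$. For a center, the first sum alone satisfies this bound. Therefore

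$$
\rho_a\ge\chi\big(M+\delta(n_1/3-n_2)\big).
$$

Taking expectations gives

$$
\beta\ge N_1/12-N_2. \tag{8}
$$

This also holds for a leaf, since then $N_1=0$.

*Exposed plays.* Let $\nu=\min(n_1+n_2+n_3,\ r^2)$, so $\nu\ge n_2$. Let $\theta_t$ indicate that round $t$ is one of the first $r^2$ plays of $a$. Put $J_t=\sum_{s\le t}\theta_s\sigma^s$ and $J=J_T$. Since $\theta_t$ is determined independently of the fresh sign $\sigma^t$, the process $J_t$ is a martingale and $\mathbb E\,J^2=\mathbb E\,\nu$. Moreover $\mathbb E[\theta_tJ_{t-1}^2]\le\mathbb E[\theta_tJ^2]$, so

$$
\mathbb E\,J^4=\sum_t\mathbb E\big[\theta_t(6J_{t-1}^2+1)\big]\le6\,\mathbb E[\nu J^2]+\mathbb E\,\nu\le7r^2\,\mathbb E\,\nu.
$$

Hölder's inequality gives $\mathbb E\,J^2\le(\mathbb E|J|)^{2/3}(\mathbb E\,J^4)^{1/3}$, and hence $\mathbb E|J|\ge\mathbb E\,\nu/(3r)$. Up to a fixed sign, $J$ is a stopped version of the martingale $2M$. Thus

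$$
\mathbb E\,M^+=\frac12\mathbb E|M|\ge\frac14\mathbb E|J|\ge\frac{N_2}{12r}\ge156\,\delta N_2.
$$

Along any tree edge, $g$ changes by at most $3$. So $\rho_a\ge M^+-3\delta(n_1+n_2+n_3)$, and

$$
\beta\ge156N_2-3N. \tag{9}
$$

*Combining the inequalities.* From (8), $N_1\le12(\beta+N_2)$. From (7), it follows that $N_3\le13(\beta+N_2)$. Hence $N\le25\beta+26N_2$. By (9), $26N_2\le\beta/6+N/2$, and so $N\le51\beta$.

Thus $\mathbb E\,\rho_a$ is at least $\delta/51$ times the expected number of plays of $a$. Summing over $a$ gives expected regret at least $\delta T/51$. ∎

**Proof of Theorem 4.** The upper bound follows from Proposition 1. For the lower bound, let $r$ be the least positive integer with $r^2\,\mathrm{vol}(r)\ge T$. If $r\ge2$, minimality gives

$$
\sqrt{T\,\mathrm{vol}(r-1)}<\frac T{r-1}\le\frac{2T}r.
$$

If $r=1$, then $\sqrt{T\,\mathrm{vol}(0)}\le T$. In either case, evaluating the definition of $\Lambda_T$ at radius $r-1$ gives $\Lambda_T(G)\le3T/r$. Lemma 10 completes the proof. ∎
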